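\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{asu}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\cee}{\mathrm{CEE}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\bA}{\bar{A}}

\title{\bf A Short Proof of the Convergence Rate for Time-Varying Causal
Excursion Effects with Longitudinal Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a micro-randomized trial with wearable sensors, every randomization is
followed by a curve of outcomes. Yu and Qian (2024) estimate the causal
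excursion effect on this curve by a two-stage spline method. Their main theorem
bounds the squared error by $O_p(K_n/n+\rho_n^2)$ when $K_n\log K_n/n\to0$, where
$K_n$ is the number of basis functions and $\rho_n$ is the approximation error.
We prove this bound from the law of large numbers, Chebyshev's inequality, and
the Cauchy--Schwarz inequality, under regularity conditions that we state in
full. The proof works with function values on the observation grid and uses no
property of splines. It needs no growth condition on $K_n$. For cross-fitted or
Donsker first-stage fits it gives the sharper bound $O_p(1/n+\rho_n^2)$, even
when the knots are selected from the data.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Mobile health interventions are often evaluated in a micro-randomized trial
(MRT), where treatment is assigned at random at many decision points for each
participant \citep{klasnja2015}. When a sensor records the outcome, the effect
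of a treatment can change both over the study and over the minutes after
delivery. Motivated by minute-level step counts in the HeartSteps MRT,
\citet{yu2024} introduced an additive varying-coefficient model with these two
time indices, together with a two-stage spline estimator. Their main theoretical
result is a rate of convergence that allows the first-stage outcome regression
to be misspecified. This paper gives a short proof of that result.

For scalar outcomes, \citet{boruvka2018} showed that weighting and centering the
treatment indicator makes least squares robust to the outcome regression. Their
calculation is the first step of our proof. \citet{shi2023} and
\citet{cheng2026} allowed the regression to be fitted by machine learning. Our
handling of cross-fitted and Donsker fits is the usual one, as in
\citet{cheng2026} and \citet{chernozhukov2018}. The theory of \citet{cheng2026}
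concerns a fixed finite-dimensional effect model, whereas a spline model changes
with the sample size and need not contain the truth.

The rate and the growth condition of \citet{yu2024} have the form familiar from
polynomial spline theory \citep{huang2004}. The standard argument there first
compares the norm of a spline with that of its B-spline coefficients. It then
uses an exponential inequality to compare empirical and population norms on a
growing space, deduces eigenvalue bounds for the spline design matrix, and
treats variance and bias in separate lemmas.

Other work exploits the fact that all participants share one observation grid.
\citet{fan2000} estimate varying coefficients at each grid point before
smoothing. \citet{cai2011} show that, for a mean function observed on a common
grid, the stochastic part of the squared error is of order $1/n$ even without
smoothing.

We take this second view and never introduce spline coordinates. The Hessian of
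the least squares criterion then consists of sample averages of small matrices,
and the score consists of sample averages of short vectors. Neither depends on
the spline space. That space enters only through the normal equations, to which
we apply the argument of C\'ea's lemma in numerical analysis \citep{cea1964}.
None of the spline lemmas listed above is needed. The ingredients are classical,
and our contribution is to show that they suffice.

\citet{yu2024} give their regularity conditions and proofs in a supplement that
was not available to us. Our comparison of methods is therefore with the
standard spline argument, and we formulate the regularity conditions ourselves.
They consist of second moments, identifiability, and any one of four conditions
on the first stage. We also show that the only property of the first stage used
in the proof is necessary for the conclusion.

Section~\ref{sec:prelim} sets up the causal problem, and Section~\ref{sec:model}
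recalls the model and the estimator. Section~\ref{sec:theory} states the
theorems, and Section~\ref{sec:discussion} discusses their scope. The entire
proof of the two theorems is Section~\ref{sec:proof} of the Supplementary
Material, which follows the discussion.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Observed Data}

We observe $n$ independent and identically distributed participants, and we omit
the participant index $i$ where possible. Write $[m]=\{1,\dots,m\}$. At decision
point $j\in[J]$ a treatment $A_j\in\{0,1\}$ is assigned, after which outcomes
$Y_{jt}$, $t\in[T]$, are recorded. The history $H_j$ contains everything
observed before $A_j$. This includes the earlier treatments
$\bA_{j-1}=(A_1,\dots,A_{j-1})$ and an availability indicator $I_j$, with
$A_j=0$ whenever $I_j=0$. The randomization probability
$p_j=\Pr(A_j=1\mid H_j)$ is known. The moderator $S_j$ is a function of $H_j$.

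We write $P$ for the law of one participant's data, $\PP_n$ for the average over
participants, and $|\cdot|$ for the Euclidean norm. A function $g$ on $[m]$ has
norm $\|g\|=\{m^{-1}\sum_s g(s)^2\}^{1/2}$, and the norm of a constant is its
absolute value.

\subsection{Causal Effects and Identification}

Let $Y_{jt}(\bar a_j)$ be the potential outcome, assumed integrable, under the
treatment sequence $\bar a_j$. The causal excursion effect is
\[
\cee(j,t,S_j)=\EE\{Y_{jt}(\bA_{j-1},1)-Y_{jt}(\bA_{j-1},0)\mid S_j,I_j=1\}.
\]
We need the following parts of Assumptions 1--3 of \citet{yu2024}, for all $j$
and $t$.

\begin{asu}[Consistency]\label{asu:cons}
$Y_{jt}=Y_{jt}(\bA_j)$.
\end{asu}

\begin{asu}[Positivity]
$0<p_j<1$ almost surely on $\{I_j=1\}$.
\end{asu}

\begin{asu}[Sequential ignorability]
Given $H_j$, each $Y_{jt}(\bar a_j)$ is independent of $A_j$.
\end{asu}

Since $\bA_{j-1}$ is part of $H_j$, these assumptions give
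$\EE(Y_{jt}\mid H_j,A_j=a)=\EE\{Y_{jt}(\bA_{j-1},a)\mid H_j\}$ on $\{I_j=1\}$.
The contrast
$\Delta_{jt}=\EE(Y_{jt}\mid H_j,A_j=1)-\EE(Y_{jt}\mid H_j,A_j=0)$ therefore
satisfies
\begin{equation}
\EE(\Delta_{jt}\mid S_j,I_j=1)=\cee(j,t,S_j).
\label{eq:id}
\end{equation}

\section{The Time-Varying Effect Model and Its Estimator}
\label{sec:model}

\begin{asu}[Additive model]\label{asu:add}
For known features $f_r(s)\in\RR^{L_r}$, $r=0,1,2$,
\[
\cee(j,t,S_j)=f_0(S_j)^\top\beta_0+f_1(S_j)^\top\beta_1(j)
+f_2(S_j)^\top\beta_2(t),
\]
where $\beta_1(1)=0$ and $\beta_2(1)=0$.
\end{asu}

Let $L=L_0+L_1+L_2$, and stack $f_0(S_j),f_1(S_j),f_2(S_j)$ into $F_j\in\RR^L$.
We regard coefficients as arrays $b:[J]\times[T]\to\RR^L$, with inner product
\[
\langle a,b\rangle=\frac1{JT}\sum_{j,t}a(j,t)^\top b(j,t).
\]
Let $\Theta$ be the subspace of arrays $b(j,t)=(b_0,b_1(j),b_2(t))$ with
$b_1(1)=0$ and $b_2(1)=0$. Then $\beta\in\Theta$ and
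$\cee(j,t,S_j)=F_j^\top\beta(j,t)$. For $b\in\Theta$ we have
$\|b\|^2=\sum_{r,l}\|b_{rl}\|^2$, where $b_{rl}$ is the $l$th coordinate of
$b_r$. A bound for the array is thus a bound for every component.

For $r=1,2$ and $l\in[L_r]$, let $\GG_{rl}$ be the span of $K_{rl}\ge1$ basis
functions on the corresponding grid. Define
\[
\GG=\{b\in\Theta: b_{rl}\in\GG_{rl}\text{ for } r=1,2,\ l\in[L_r]\},
\]
and put $K_n=\max_{r,l}K_{rl}$ and
$\rho_n=\max_{r,l}\inf_{g\in\GG_{rl}}\|\beta_{rl}-g\|$. \citet{yu2024} use
B-splines, but here the basis is arbitrary.

In keeping with Assumption~\ref{asu:add}, we take the basis functions to vanish
at the first grid point. One may instead start from a spline space containing
the constants and then impose this constraint. Replacing $g$ by $g-g(1)$ shows
that $\rho_n$ then grows by a factor of at most $1+\max(J,T)^{1/2}$, which does
not affect the theorems. Our upper bounds also hold if $\rho_n$ is defined with
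the supremum norm, since that makes it no smaller.

Stage 1 of the estimator fits a working regression
$\hat\eta_{jt}=\hat\eta(j,t,H_j)$ for $Y_{jt}$. For Stage 2, fix a function
$\tp_j=\tp_j(S_j)\in(0,1)$ and put
\[
D_j=A_j-\tp_j,\qquad
W_j=A_j\frac{\tp_j}{p_j}+(1-A_j)\frac{1-\tp_j}{1-p_j},\qquad
Z_j=I_jW_jD_jF_j .
\]
Products containing $I_j$ are zero when $I_j=0$. The estimator $\hat\beta$ is any
minimizer over $b\in\GG$ of
\begin{equation}
\PP_n\sum_{j,t}I_jW_j\{Y_{jt}-\hat\eta_{jt}-D_jF_j^\top b(j,t)\}^2 .
\label{eq:crit}
\end{equation}
This is criterion (4) of \citet{yu2024}, written in terms of function values.

\section{Asymptotic Theory}
\label{sec:theory}

\subsection{Regularity Conditions}

As in \citet{yu2024}, $n\to\infty$ with $J$ and $T$ fixed. Let
$\eta^*_{jt}=\eta^*(j,t,H_j)$ for a nonrandom reference function $\eta^*$. It
may be zero, or the limit of $\hat\eta$ if there is one, and it need not be the
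true regression. Define
\[
\varepsilon_{jt}=Y_{jt}-\eta^*_{jt}-D_jF_j^\top\beta(j,t),\qquad
\delta_{jt}=\hat\eta_{jt}-\eta^*_{jt}.
\]

\begin{asu}[Moments]\label{asu:mom}
$\EE|F_j|^2<\infty$ and $\EE|Z_j\varepsilon_{jt}|^2<\infty$ for all $j,t$.
\end{asu}

\begin{asu}[Identifiability]\label{asu:ident}
If $b\in\Theta$ and $I_jF_j^\top b(j,t)=0$ almost surely for all $j,t$, then
$b=0$.
\end{asu}

\begin{asu}[Stage 1]\label{asu:stage}
At least one of the following holds for all $j,t$.
\begin{itemize}
\item[(a)] The fit is nonrandom, computed from independent data, or cross-fitted
over a fixed number of prespecified folds of participants. For each fit,
$\int|Z_j\delta_{jt}|^2\,dP=O_p(1)$.
\item[(b)] With probability tending to one, $\delta_{jt}$ lies in a fixed class
$\mathcal F_{jt}$ of functions of $H_j$ such that
$\{Z_jd:d\in\mathcal F_{jt}\}$ is $P$-Donsker in each coordinate.
\item[(c)] $\delta_{jt}$ lies in a nonrandom linear space of functions of $H_j$
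of dimension $q_n=O(K_n)$, $\PP_n(I_j\delta_{jt}^2)=O_p(1)$, and
$\EE(|Z_j|^2\mid H_j)\le B$ for a constant $B$.
\item[(d)] $\EE|Z_j|^2<\infty$ and
$\PP_n(I_j\delta_{jt}^2)=O_p(K_n/n+\rho_n^2)$.
\end{itemize}
\end{asu}

Assumption~\ref{asu:mom} holds with $\eta^*=0$ if the features are bounded,
$\EE Y_{jt}^2<\infty$, and $p_j$ is bounded away from $0$ and $1$ on
$\{I_j=1\}$. In that setting $Z_j$ is bounded, and (c) covers least squares on
$O(K_n)$ basis functions, fitted to the available decision points of the same
sample. Any nonnegative penalty that vanishes at zero may be added. Indeed,
comparison with the zero fit gives
$\sum_{j,t}\PP_n(I_j\hat\eta_{jt}^2)\le4\sum_{j,t}\PP_n(I_jY_{jt}^2)=O_p(1)$.
None of (a)--(d) requires a correct working model, and (a)--(c) do not require
$\hat\eta$ to converge.

Assumption~\ref{asu:ident} says only that the causal effect determines $\beta$.
It allows $f_0,f_1,f_2$ to share an intercept or other entries. For example, it
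holds if all three are subvectors of a vector $f$ for which every
$\EE\{I_jf(S_j)f(S_j)^\top\}$ is nonsingular. To see this, take first $j=t=1$,
then $t=1$, and then $j=1$.

\subsection{Rate of Convergence}

The next two results give the conclusions of Theorems 1 and 2 of \citet{yu2024}.
Their condition $K_n\log K_n/n\to0$ is weakened in the first and dropped in the
second.

\begin{thm}[Consistency]\label{thm:cons}
Suppose Assumptions \ref{asu:cons}--\ref{asu:stage} hold, $K_n/n\to0$, and
$\rho_n\to0$. Then $\|\hat\beta_{rl}-\beta_{rl}\|\to0$ in probability for every
$r\in\{0,1,2\}$ and $l\in[L_r]$.
\end{thm}

\begin{thm}[Rate of convergence]\label{thm:rate}
Suppose Assumptions \ref{asu:cons}--\ref{asu:stage} hold. Then
\[
\sum_{r=0}^2\sum_{l=1}^{L_r}\|\hat\beta_{rl}-\beta_{rl}\|^2
=O_p(K_n/n+\rho_n^2).
\]
In cases (a) and (b) of Assumption~\ref{asu:stage}, and in case (c) with bounded
$q_n$, the bound improves to $O_p(1/n+\rho_n^2)$. The improved bound also holds
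when the spaces $\GG_{rl}$ are chosen from the data, with $\rho_n$ evaluated at
the chosen spaces.
\end{thm}

\begin{rmk}
If $\rho_n=O(K_n^{-2})$ and $K_n\asymp n^{1/5}$, we recover the rate $n^{-4/5}$
noted by \citet{yu2024}. When the improved bound applies, any $K_n$ of order at
least $n^{1/4}$ gives the rate $1/n$, in agreement with the findings of
\citet{cai2011} for mean functions.
\end{rmk}

\subsection{The Role of the First Stage}

Some restriction on Stage 1 is unavoidable. If the histories contain a
continuously distributed covariate, a fit can interpolate the sample, so that
$\hat\eta(j,t,H_{ij})=Y_{ijt}$ for all $i,j,t$. Then $b=0$ minimizes
\eqref{eq:crit}, whatever the true effect is.

The exact restriction can be identified. Let $\Pi$ be the orthogonal projection
of arrays onto $\GG$, and define the array $R_n(j,t)=\PP_n(Z_j\delta_{jt})$.

\begin{prop}[Necessary and sufficient condition]\label{prop:iff}
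Suppose Assumptions \ref{asu:cons}--\ref{asu:ident} hold, and let $\hat\eta$ be
arbitrary. Then $\|\hat\beta-\beta\|^2=O_p(K_n/n+\rho_n^2)$ if and only if
$\|\Pi R_n\|^2=O_p(K_n/n+\rho_n^2)$. If $\rho_n\to0$, then $\hat\beta$ is
consistent if and only if $\|\Pi R_n\|=o_p(1)$.
\end{prop}

Our proof uses Assumption~\ref{asu:stage} only to bound $\|\Pi R_n\|$. By
Proposition~\ref{prop:iff}, any other first-stage condition that yields the rate
must yield this bound as well.

\section{Discussion}
\label{sec:discussion}

We derived the convergence rate of the estimator of \citet{yu2024} by studying
its Hessian and score on the observation grid. Because neither involves the
basis, one event of high probability serves all spline spaces at once. This is
why the growth condition disappears and why the improved bound covers
cross-validated knots. The method is not confined to a fixed grid:
Section~\ref{sec:grow} applies it when $J$ and $T$ increase with $n$.

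The results have two limitations. First, like the original theorems, they
measure error at the grid points and say nothing about values between them.
Second, for selected knots the bound contains the approximation error of the
selected space. We have not shown that cross-validation makes this error small.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorems \ref{thm:cons} and \ref{thm:rate}}
\label{sec:proof}

\paragraph{Step 1: Randomization.}
Let $v_j=I_j\tp_j(1-\tp_j)$. Checking the two values of $A_j$ gives
$Z_j=v_jF_j\{A_j/p_j-(1-A_j)/(1-p_j)\}$. Hence, whenever $Z_jV$ is integrable,
\[
\EE(Z_jV\mid H_j)=v_jF_j\{\EE(V\mid H_j,A_j=1)-\EE(V\mid H_j,A_j=0)\}.
\]
Taking $V$ to be a function $d(H_j)$, then $D_jF_j^\top$, and then
$\varepsilon_{jt}$, we obtain
\begin{equation}
\EE\{Z_jd(H_j)\mid H_j\}=0,\qquad
\EE(Z_jD_jF_j^\top)=\EE(v_jF_jF_j^\top),\qquad
\EE(Z_j\varepsilon_{jt})=0.
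\label{eq:mom}
\end{equation}
The matrix $Z_jD_jF_j^\top=I_jW_jD_j^2F_jF_j^\top$ is integrable because it is
positive semidefinite and its trace has mean $\EE(v_j|F_j|^2)<\infty$. For the
third identity, the conditional mean given $H_j$ is
$v_jF_j\{\Delta_{jt}-\cee(j,t,S_j)\}$. This has mean zero by \eqref{eq:id},
since $v_jF_j$ is $I_j$ times a function of $S_j$.

\paragraph{Step 2: Two sample averages.}
Define an array $U_n$ and a linear operator $M_n$ on arrays by
\[
U_n(j,t)=\PP_n(Z_j\varepsilon_{jt}),\qquad
(M_nb)(j,t)=\PP_n(Z_jD_jF_j^\top)\,b(j,t).
\]
By \eqref{eq:mom} and independence of the participants,
\begin{equation}
\EE\|U_n\|^2=\frac1n\cdot\frac1{JT}\sum_{j,t}\EE|Z_j\varepsilon_{jt}|^2,
\qquad\text{so}\qquad \|U_n\|=O_p(n^{-1/2}).
\label{eq:U}
\end{equation}
By the law of large numbers for $J$ matrices of size $L\times L$, $M_n$
converges in probability to an operator $M$ with
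\[
\langle b,Mb\rangle=\frac1{JT}\sum_{j,t}\EE\big[v_j\{F_j^\top b(j,t)\}^2\big].
\]
By Assumption~\ref{asu:ident}, this form is positive definite on the fixed
finite-dimensional space $\Theta$. So there are constants $c,C>0$ such that,
with probability tending to one,
\begin{equation}
\langle b,M_nb\rangle\ge c\|b\|^2\quad\text{and}\quad\|M_nb\|\le C\|b\|
\qquad\text{for all }b\in\Theta.
\label{eq:event}
\end{equation}

\paragraph{Step 3: The normal equations.}
The residual in \eqref{eq:crit} at $b=\hat\beta$ is
$\varepsilon_{jt}-\delta_{jt}-D_jF_j^\top(\hat\beta-\beta)(j,t)$. The derivative
of \eqref{eq:crit} at $\hat\beta$ vanishes in every direction in $\GG$, which
means that
\begin{equation}
\Pi M_n(\hat\beta-\beta)=\Pi U_n-\Pi R_n .
\label{eq:normal}
\end{equation}
Put $h=\hat\beta-\Pi\beta\in\GG$. On the event \eqref{eq:event}, equation
\eqref{eq:normal} and the Cauchy--Schwarz inequality give
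\begin{align*}
c\|h\|^2\le\langle h,M_nh\rangle
&=\langle h,U_n-\Pi R_n\rangle+\langle h,M_n(\beta-\Pi\beta)\rangle\\
&\le\|h\|\big(\|U_n\|+\|\Pi R_n\|+C\|\beta-\Pi\beta\|\big).
\end{align*}
Approximating each component separately gives
$\|\beta-\Pi\beta\|\le L^{1/2}\rho_n$. By the triangle inequality,
\begin{equation}
\|\hat\beta-\beta\|\le\frac{\|U_n\|+\|\Pi R_n\|}{c}
+\Big(1+\frac Cc\Big)L^{1/2}\rho_n .
\label{eq:main}
\end{equation}
If the working regression is a fixed function $\hat\eta=\eta^*$, then $R_n=0$
and the rate follows already from \eqref{eq:U} and \eqref{eq:main}.

\paragraph{Step 4: An estimated first stage.}
Since $\|\Pi R_n\|\le\|R_n\|$, it suffices to bound
$R_n(j,t)=\PP_n(Z_j\delta_{jt})$ for each $(j,t)$. We take the cases of
Assumption~\ref{asu:stage} in turn.
\begin{itemize}
\item[(a)] Condition on the data used for one fit. The terms
$Z_{ij}\delta_{ijt}$ evaluated with that fit are then independent, and they have
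mean zero by \eqref{eq:mom}. Their contribution to $R_n(j,t)$ has conditional
second moment at most $n^{-1}\int|Z_j\delta_{jt}|^2dP$. Chebyshev's inequality,
applied conditionally to each of the finitely many fits, gives
$R_n(j,t)=O_p(n^{-1/2})$.

\item[(b)] For a Donsker class, $n^{1/2}(\PP_n-P)$ by definition converges
weakly in the supremum norm to a tight process, so its supremum is $O_p(1)$.
Every $Z_jd$ has mean zero by \eqref{eq:mom}. Thus, with probability tending to
one,
$|R_n(j,t)|\le\sup_{d\in\mathcal F_{jt}}|(\PP_n-P)(Z_jd)|=O_p(n^{-1/2})$.

\item[(c)] Fix a coordinate of $Z_j$, and let $z\in\RR^n$ list its sample
values. Given $\mathcal H=(H_{1j},\dots,H_{nj})$, the entries of $z$ are
independent, with mean zero and variance at most $B$. The vector
$u=(I_{ij}\delta_{ijt})_{i\in[n]}$ lies in a subspace of $\RR^n$ that is
determined by $\mathcal H$ and has dimension at most $q_n$. If $Q$ is the
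orthogonal projection onto this subspace, then
$\EE(|Qz|^2\mid\mathcal H)\le B\operatorname{tr}Q\le Bq_n$. The chosen
coordinate of $R_n(j,t)$ is $z^\top u/n$, and
\[
(z^\top u/n)^2\le n^{-1}|Qz|^2\,\PP_n(I_j\delta_{jt}^2)=O_p(q_n/n).
\]

\item[(d)] By the Cauchy--Schwarz inequality,
$|R_n(j,t)|^2\le\PP_n(|Z_j|^2)\,\PP_n(I_j\delta_{jt}^2)=O_p(K_n/n+\rho_n^2)$.
\end{itemize}

Substituting these bounds and \eqref{eq:U} into \eqref{eq:main} proves both
rates in Theorem~\ref{thm:rate}. The event \eqref{eq:event} and the arrays $U_n$
and $R_n$ do not involve $\GG$. Hence \eqref{eq:main}, with $\|R_n\|$ in place
of $\|\Pi R_n\|$, holds on that event for all choices of the spaces
simultaneously. This proves the claim about spaces chosen from the data.
Theorem~\ref{thm:cons} is immediate from Theorem~\ref{thm:rate}. \qed

\section{Proof of Proposition \ref{prop:iff}}

Steps 1--3 do not use Assumption~\ref{asu:stage}, so \eqref{eq:U} and
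\eqref{eq:main} give sufficiency in both statements. On the event
\eqref{eq:event}, equation \eqref{eq:normal} implies
$\|\Pi R_n\|\le\|U_n\|+C\|\hat\beta-\beta\|$. Together with \eqref{eq:U}, this
gives necessity in both statements. \qed

\section{Extension to Growing Grids}
\label{sec:grow}

This section is not needed for Theorems \ref{thm:cons} and \ref{thm:rate}. Let
$J$, $T$, and $P$ depend on $n$, with $L$ fixed. On a growing grid the norm no
longer controls the value at a single point. We therefore normalize $\beta$,
$\Theta$, and the basis functions by $\sum_jb_1(j)=0$ and $\sum_tb_2(t)=0$,
instead of at the first grid point.

\begin{prop}[Growing grids]
Suppose Assumptions \ref{asu:cons}--\ref{asu:add} hold with this normalization
and with $f_0=f_1=f_2=f$. Suppose there are constants $B,\tau,\lambda>0$ such
that, for all $n,j,t$, we have $|F_j|\le B$, $\EE\varepsilon_{jt}^2\le B$,
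$\tau\le p_j\le1-\tau$ on $\{I_j=1\}$, and all eigenvalues of
$\EE\{v_jf(S_j)f(S_j)^\top\}$ are at least $\lambda$. Let $\hat\eta$ be obtained
as in Assumption~\ref{asu:stage}(a), with
$(JT)^{-1}\sum_{j,t}\int|Z_j\delta_{jt}|^2dP=O_p(1)$ for each fit. If
$\log J=o(n)$, then $\|\hat\beta-\beta\|^2=O_p(1/n+\rho_n^2)$, with no
restriction on $T$ or $K_n$.
\end{prop}

\begin{proof}
Since $|Z_j|\le B/\tau$, the bound \eqref{eq:U} still holds. Averaging the
conditional second moments in Step 4(a) over the grid gives
$\|R_n\|=O_p(n^{-1/2})$. The operator norm of $M$ is at most $B^2$. For
$b\in\Theta$ the normalization makes the cross terms below sum to zero, so
\[
\langle b,Mb\rangle\ge\frac{\lambda}{JT}\sum_{j,t}|b_0+b_1(j)+b_2(t)|^2
=\lambda\|b\|^2 .
\]
The entries of $Z_jD_jF_j^\top$ are bounded in absolute value by $B'=B^2/\tau$.
By the inequality of \citet{hoeffding1963}, the sample average of any one entry
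differs from its mean by more than $x$ with probability at most
$2\exp\{-nx^2/(2B'^2)\}$. There are $JL^2$ entries and $\log J=o(n)$, so a union
bound shows that $M_n-M\to0$ in operator norm, in probability. Thus
\eqref{eq:event} holds with constants independent of $n$, and Step 3 applies
unchanged.
\end{proof}

\end{document}
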